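# Lagrangian branch–and–bound for random makespan problems: tree sizes and the asymptotic duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse branch–and–bound for makespan minimization on $m$ parallel machines when the assignment constraints are Lagrangian relaxed. The resulting bound, that of the configuration LP, is known to be exact for $m=2$. We consider every fixed $m$ and $n\to\infty$ independent random jobs.

For unrelated machines, we assume that each job's vector of processing times has a Lipschitz density on a polytope, subject to mild non-degeneracy conditions. The optimal makespan and the Lagrangian bound then both exceed the LP bound by asymptotically a constant times $(\ln n)^2/n$. The two constants minimize the same quadratic function over a spanning tree polyhedron and a fractional edge cover polyhedron, respectively. If the density is symmetric in the machines, the fraction of the LP gap that is closed tends to $m^2/(4(m-1)^2)$.

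In the symmetric case, given an optimal incumbent and reduced cost fixing, every branching rule uses at most $n^{m/2-1+o(1)}$ nodes with high probability. Branching in random order attains this exponent, compared with $m-1$ for LP bounds. For $m\ge3$, every rule needs $n^{\Omega(m)}$ nodes. For $m\ge3$ identical machines with continuous random processing times, every rule needs exponentially many nodes.

**Keywords** unrelated parallel machines, Lagrangian relaxation, configuration LP, branch–and–price, average-case analysis.

## 1 Introduction

In the problem $R||C_{\max}$, job $j$ takes time $p_{ij}$ on machine $i$, and $n$ jobs are to be distributed over $m$ machines so that the largest load is minimized. Relaxing the assignment constraints leaves one binary knapsack problem per machine [18]. Åblad, Strömberg, and Spensieri [1] optimized the resulting Lagrangian bound in every node of a branch–and–bound tree and obtained small trees on random instances. They proved that there is no duality gap for $m=2$, and gave an example with a gap for $m=3$.

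This leaves open how strong the bound typically is for $m\ge3$, and how much branching it saves. We study both questions for fixed $m$, continuous random processing times, and $n\to\infty$. The following results hold with high probability.

- **Duality gap.** For unrelated machines satisfying Assumption A in Section 6, we determine the leading terms of the LP gap and of the part of it that the Lagrangian bound closes (Theorem 10). If the distribution is symmetric in the machines, the fraction closed tends to
$$\frac{m^2}{4(m-1)^2}=1,\ \tfrac9{16},\ \tfrac49,\ \tfrac{25}{64},\ \dots\qquad(m=2,3,4,5,\dots).$$
In general, the fraction tends to one exactly when a certain graph on the machines is a star.
- **Tree size.** In the symmetric case, with an optimal incumbent and reduced cost fixing at the root, every branching rule uses at most $n^{m/2-1+o(1)}$ nodes. Branching in random order attains this exponent, and has exponent $m-1$ with LP bounds. No rule has an exponent below $\max\{1-2/m,\ (m-2)^2/(16m)\}$ (Theorem 13).
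- **Exponential lower bound.** For $m\ge3$ identical machines and processing times with a bounded density on a compact subset of $(0,\infty)$, every rule needs exponentially many nodes (Theorem 3). Three machines require $1.09^n$ nodes, whereas two require one.

The common explanation is that filling a machine to within $\eta$ requires entropy about $\ln(1/\eta)$ among the jobs that can be moved. A schedule must balance $m-1$ independent load differences. The relaxation fills each machine separately, so a job shared by two machines contributes its entropy twice. Our main tool, Theorem 2, turns entropy into membership in the convex hull of a knapsack set. It applies to all nodes simultaneously, which lets us handle arbitrary branching rules.

Section 2 reviews related work, and Section 3 defines the bounds and trees. Section 4 treats a single knapsack constraint, and Section 5 treats identical machines. The gaps and trees for unrelated machines are analysed in Sections 6 and 7. Section 8 concludes.

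## 2 Related work

In 1997, Martello et al. [18] used the relaxation studied here in an exact algorithm. Its Dantzig–Wolfe form is the configuration LP, whose worst-case integrality ratio is 2 when $m$ is unbounded; see Verschae and Wiese [20]. In 2018, Kurpisz et al. [15] proved lift–and–project lower bounds for this LP on constructed instances with many identical machines. In 2025, Encz et al. [13] showed that branch–and–bound yields an approximation scheme for fixed $m$. These are worst-case results.

In 1980, Chvátal [8] proved exponential lower bounds for LP-based enumeration on random subset-sum instances. In 1982, Lueker [16] bounded the expected LP gap of a random knapsack problem by $O((\ln n)^2/n)$. In 1984, Goldberg and Marchetti-Spaccamela [14] obtained a polynomial algorithm for that model by enumerating solutions of small reduced cost. Dyer and Frieze extended this approach to multidimensional knapsack problems in 1989 [11] and to generalized assignment in 1992 [12]. The latter is the closest earlier analysis of an assignment model. It bounds the order of the LP gap.

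In 2021, Dey et al. [9] deduced polynomial bounds on LP-based trees from such gap estimates; Borst et al. [6] extended these results by Fourier methods. In 2026, Dey et al. [10] gave an average-case analysis of branch–and–price for two-stage stochastic programs. We know of no earlier determination of the Lagrangian gap or of the corresponding tree exponents for random $R||C_{\max}$.

Several of our techniques have predecessors. Counting by reduced cost comes from [14, 11, 9], and tracking the measure covered by subset sums comes from Lueker [17]. Lemma 1 is related to the discrepancy theorem in [6], but we need a superexponentially small failure probability. The scale $m^{-n/(m-1)}$ for identical machines appears in Bauke et al. [3]. Our upper bound on trees adapts Shearer's entropy inequality [7]. The lower bounds borrow from Prover–Delayer games [4] and closure arguments [2] in proof complexity.

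## 3 The Lagrangian bound and its trees

Let $\mathcal I=\{1,\dots,m\}$, where $m\ge2$. A *fractional assignment* is a matrix $x\ge0$ with $\sum_i x_{ij}=1$ for every job $j$. A binary one is a *schedule*. Write $x_i$ and $p_i$ for the rows of $x$ and $p$, and put
$$X_i(z):=\{y\in\{0,1\}^n\mid p_i\cdot y\le z\}.$$
Minimizing over $z$ and fractional assignments $x$, define
$$z_{\rm LP}:=\min\{z\mid p_i\cdot x_i\le z\ \ \forall i\},\qquad z_{\rm LR}:=\min\{z\mid x_i\in\operatorname{conv}X_i(z)\ \ \forall i\}.\tag{1}$$
The optimal makespan $z^*$ satisfies $z_{\rm LP}\le z_{\rm LR}\le z^*$. By separation, $z_{\rm LR}$ is the least $z$ such that
$$\sum_j u_j\le\sum_i\max_{y\in X_i(z)}u\cdot y\qquad\text{for all }u\in\mathbb R^n.$$
It is thus the Lagrangian bound of [18] and [1, Section 3.3] with optimal multipliers.

A *node* specifies a non-empty set $\mathcal I_j$ of available machines for each job. It *allows* $x$ if $x_{ij}=0$ whenever $i\notin\mathcal I_j$. Its bounds are given by (1), restricted to allowed assignments. A *branching* splits one set $\mathcal I_j$ into two non-empty parts. This includes variable branching and the scheme of [1].

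An *LP tree* or *Lagrangian tree* is obtained by branching at precisely those nodes whose respective bound is below $z^*$. This is the tree explored when the incumbent is optimal. The branching rule may depend arbitrarily on the instance.

Throughout, $m$ is fixed, norms are maximum norms, and *w.h.p.* means with probability tending to one. Let $h(t):=-t\ln t-(1-t)\ln(1-t)$. The *entropy* of $q\in[0,1]^N$ is $H(q):=\sum_jh(q_j)$, and $\mathbb H$ denotes the Shannon entropy of a random variable. A *rounding* of $q$ is a binary vector that agrees with its integer entries.

A real random variable $a$ is *$C$-regular* if its density is at most $C$ and $1/C\le|a|\le C$. For a measurable set $G\subseteq\mathbb R^d$, $|G|$ denotes its Lebesgue measure.

## 4 The convex hull of a random knapsack subproblem

We first show that a few random subset sums spread a set of modest measure over almost an entire cube. The estimates in this section are uniform over all $C$-regular distributions.

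▶ **Lemma 1.** *Fix $d$ and $C$. Let $G\subseteq\mathbb R^d$ be a fixed set having measure at least $k^{-C}$ in some unit cube. Let $a_{lj}$, for $l\le d$ and $j\le2k$, be independent and $C$-regular. Let $\Sigma$ consist of the vectors whose $l$-th coordinate is a subset sum of $(a_{lj})_j$ for each $l$. With probability $1-e^{-\omega(k)}$, uniformly in $G$, the set $G+\Sigma$ covers all but measure $e^{-k^2}$ of some cube of side $\sqrt k$.*

**Proof.** We may assume $G\subseteq[0,1]^d$. Up to translation, subset sums are signed sums $\sum_j\pm a_{lj}/2$. Let $X$ be a uniformly random signed sum of the first $k$ variables in each coordinate. Its characteristic function is
$$\psi(\theta)=\prod_{l\le d}\prod_{j\le k}\cos(\theta_la_{lj}/2).$$
The function $g(x):=\Pr_X(x-X\in G)$ has Fourier transform $\widehat{1_G}\,\psi$. Write $g=g_0+g_1$, where $g_0$ contains the frequencies with $\|\theta\|\le1/C$.

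The function $g_0$ is the convolution of $1_G$ with a product of $d$ one-dimensional kernels. Put $\sigma_l^2:=\sum_{j\le k}a_{lj}^2/4=\Theta(k)$. For $|y|\le1/2$ we have $0\le\cos y\le e^{-y^2/2}$ and $\cos y=e^{-y^2/2+O(y^4)}$. By Fourier inversion and dominated convergence, the $l$-th kernel equals
$$\frac{e^{-x^2/(2\sigma_l^2)}+o(1)}{\sqrt{2\pi}\,\sigma_l}$$
uniformly in $x$. Hence $g_0=\Omega(k^{-d/2}|G|)$ on $[-\sqrt k,\sqrt k]^d$.

Put $\zeta:=k^{-1/4}$. If $|\theta_l|>1/C$, regularity gives $\Pr(|\cos(\theta_la_{lj}/2)|>e^{-\zeta})=O(\sqrt\zeta)$. For each such $\theta$,
$$\Pr\big(|\psi(\theta)|^2>e^{-\zeta k}\big)\le2^k\,O(\sqrt\zeta)^{k/2}=e^{-\omega(k)}.$$
By Fubini's theorem and Markov's inequality, with probability $1-e^{-\omega(k)}$ these exceptional high frequencies carry at most a fraction $e^{-\zeta k}$ of $\int|\widehat{1_G}|^2$. Plancherel's identity then gives $\int g_1^2\le2e^{-\zeta k}$. At an uncovered point we have $g_1=-g_0$. The uncovered part $U$ of $[-\sqrt k,\sqrt k]^d$ therefore satisfies $|U|\le e^{-k^{3/4}/2}$ for large $k$.

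Next use $M:=\lceil k^{1/3}\rceil$ further vectors $v=(a_{1j},\dots,a_{dj})/2$, one at a time. At each step, move every face of the cube inwards by $C$. The new uncovered part lies in $(U+v)\cap(U-v)$, whose measure is at most $|U|$ and has expectation at most $C^d|U|^2$. It exceeds $|U|^{3/2}$ with conditional probability at most $e^{-k^{3/4}/5}$.

The probability that this happens in at least half of the steps is at most $2^Me^{-Mk^{3/4}/10}=e^{-\omega(k)}$. Otherwise the final uncovered measure is at most $\exp(-(3/2)^{M/2})\le e^{-k^2}$. The final cube has side at least $\sqrt k$. ◀

▶ **Theorem 2.** *Fix $C$, an integer $T$, and $\kappa,\varepsilon,\delta\in(0,\frac12)$. There is $\delta'>0$ with the following property. If $a_1,\dots,a_N$ are independent and $C$-regular, then w.h.p. as $N\to\infty$, every*
$$q\in(\{0,1\}\cup[\kappa,1-\kappa])^N\quad\text{with}\quad H(q)\ge\varepsilon N$$
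*satisfies the statements below, where $\eta:=e^{\varepsilon N-H(q)}$.*

*(a) For all $w^1,\dots,w^T\in[-1,1]^N$ and all $t$ with $|t-a\cdot q|\le\delta'N$, some rounding $\xi$ of $q$ satisfies $t\le a\cdot\xi\le t+\eta$ and $|w^l\cdot(\xi-q)|\le\delta N$ for all $l$.*

*(b) The vector $q$ is a convex combination of roundings $\xi$ with $|a\cdot(\xi-q)|\le\eta$.*

**Proof.** (a) Choose, in this order, a sufficiently small $\delta_0>0$, a much smaller $\delta'>0$, and a sufficiently large integer $b$. Put $k:=\lceil\delta'N\rceil$.

There are at least $\varepsilon N$ fractional entries. Divide their indices into a set $J_0$ of size $\lceil\delta_0N\rceil$, a set $J_1$ of size $2k$, blocks of $b$ consecutive remaining indices, and fewer than $b$ leftover indices. Round the leftover entries to zero.

For a block $\beta$, let $\mathcal F_\beta$ consist of the binary vectors $y$ on $\beta$ such that
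$$|w_\beta\cdot(y-q_\beta)|\le\delta'b\qquad\text{for }w\in\{a,w^1,\dots,w^T\}.$$
Draw $y$ with independent entries of means $q_j$. The sums above and the logarithm of the probability of $y$ have variance $O(b)$. By Chebyshev's inequality, with probability at least $1/2$ the vector $y$ lies in $\mathcal F_\beta$ and has probability at most $e^{\delta'b-H(q_\beta)}$. Thus $|\mathcal F_\beta|\ge\frac12e^{H(q_\beta)-\delta'b}$. Our choice of constants gives
$$2^{-N}\le\eta_0:=\frac{e^{\varepsilon N/4}}{\prod_\beta(|\mathcal F_\beta|/2)}\le e^{-\varepsilon N/4}\eta.\tag{2}$$

We claim that the sums $a\cdot y$, for $y\in\prod_\beta\mathcal F_\beta\times\{0,1\}^{J_1}$, meet every subinterval of length $2\eta_0$ of some interval $I$ of length $\sqrt k$. There are only $e^{O(N)}$ choices of $J_1$, blocks, and non-empty families with $\eta_0\le1$. It suffices to prove the claim with probability $1-e^{-\omega(N)}$ for each fixed choice.

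Start with $G=[0,\eta_0]$. For each block in turn, replace $G$ by $\bigcup_{y\in\mathcal F_\beta}(G+a_\beta\cdot y)$. The measure never decreases. Two of these translates have expected overlap at most $C|G|^2$, since their relative shift has density at most $C$.

Say that a step fails if $|G|\le1/N$ and the new measure is less than $|\mathcal F_\beta||G|/2$. By the Bonferroni and Markov inequalities, its conditional failure probability is at most $C2^b/N$. The probability of at least $\varepsilon N/(4b)$ failures is therefore at most
$$2^N(C2^b/N)^{\varepsilon N/(4b)}=e^{-\omega(N)}.$$
With fewer failures, the measure must exceed $1/N$ at some point. Otherwise, by the definition of $\eta_0$, its final value would be at least $e^{\varepsilon N/4}2^{-\varepsilon N/4}>1$.

The final set lies in an interval of length $O(N)$, so it has measure $\Omega(N^{-2})$ in some unit interval. Apply Lemma 1 with $d=1$ and the variables in $J_1$. Since $e^{-k^2}<\eta_0$, the right half of any subinterval of $I$ of length $2\eta_0$ contains a point of $a\cdot y+[0,\eta_0]$ for some $y$. This proves the claim.

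By the definition of the families, the midpoint of $I$ is within $O(\delta'N)$ of the contribution of the blocks and $J_1$ to $a\cdot q$. The subset sums on $J_0$ extend at least $\kappa|J_0|/C$ to either side of $\sum_{j\in J_0}a_jq_j$, with gaps at most $C$. Since $\delta'$ is much smaller than $\delta_0$, we can round $J_0$ so that the remaining part of the target $t$ is within $C$ of the midpoint of $I$. The claim and (2) now give $t\le a\cdot\xi\le t+\eta$. Finally,
$$|w^l\cdot(\xi-q)|\le\delta'N+|J_0|+|J_1|+b\le\delta N.$$

(b) By separation, it suffices to find, for each $w\in\mathbb R^N$, a rounding with $|a\cdot(\xi-q)|\le\eta$ and $w\cdot(\xi-q)\ge0$.

Let $\theta$ be a median of $w_j/a_j$ over the fractional indices, and put $w':=w-\theta a$. Split these indices into two nearly equal sets $P_+$ and $P_-$, on which $w'_j/a_j$ is non-negative and non-positive, respectively. Call the rounding of entry $j$ *favourable* if it increases $a\cdot q$ for $j\in P_+$, or decreases $a\cdot q$ for $j\in P_-$. A favourable rounding changes $a\cdot q$ by an amount between $\kappa/C$ and $C$, and increases $w'\cdot q$ by at least $\kappa|w'_j|$.

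Round favourably the $\lceil\delta_1N\rceil$ fractional entries with largest $|w'_j|$. Then round further entries favourably, from $P_+$ or $P_-$ as needed, until the resulting vector $q'$ satisfies $|a\cdot(q'-q)|\le C$. For a small constant $\delta_1$, at most $\varepsilon N/4$ entries are used. If $W$ is the largest $|w'_j|$ among the entries still fractional, then
$$w'\cdot(q'-q)\ge\kappa\delta_1NW.$$

Apply (a) to $q'$ with parameters $\varepsilon/2$ and $\kappa\delta_1$. As test vector use $w'/W$ on the fractional entries, or zero if $W=0$. Choose the target interval immediately above $a\cdot q$ if $\theta\ge0$, and immediately below it otherwise. The resulting $\xi$ satisfies $|a\cdot(\xi-q)|\le\eta$, $\theta a\cdot(\xi-q)\ge0$, and $w'\cdot(\xi-q)\ge0$, as required. ◀

## 5 Identical machines

In this section we also permit branching on the aggregated variables $y_i=\sum_jx_{ij}$, as proposed in [1]. Such a branching adds $y_i\le l$ or $y_i\ge l+1$, for an integer $l$, as a linear constraint on $x$ in (1). The sets $X_i(z)$ are unchanged.

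▶ **Theorem 3.** *Fix $m\ge3$ and let $p_{ij}=p_j$, where the $p_j$ are independent copies of a $C$-regular positive variable. Put*
$$\vartheta_m:=h(1/m)-\frac{\ln m}{m-1}.$$
*Then $\vartheta_m>0$, and w.h.p. every Lagrangian tree has at least $e^{(\vartheta_m-o(1))n}$ nodes, even with branching on aggregated variables. In particular, $e^{\vartheta_3}=\sqrt3/2^{2/3}>1.09$.*

**Proof.** Positivity is equivalent to $(m-1)^2\ln\frac m{m-1}>\ln m$. This follows from $\ln\frac m{m-1}\ge1/m$ and $m\ge3$.

Here $z_{\rm LP}=\sum_jp_j/m$. In a schedule of makespan at most $z_{\rm LP}+g$, all loads are within $mg$ of each other. For a fixed schedule using every machine, the loads are independent and have bounded densities, so this has probability $O(g^{m-1})$. A union bound over $m^n$ schedules shows that, for each $\varepsilon>0$, w.h.p.
$$z^*-z_{\rm LP}\ge\exp\Big(-\Big(\frac{\ln m}{m-1}+\varepsilon\Big)n\Big).\tag{3}$$

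Fix $0<c<\vartheta_m/h(1/m)$ and a tree. Fix also integers $\bar y_i$ with sum $n$ and $|\bar y_i-n/m|<1$. Walk down the tree as follows. At an aggregated branching, follow $\bar y$. When a job is first branched on, assign it to a uniformly random machine, and follow this assignment from then on. Stop at a leaf or when $\lfloor cn\rfloor$ jobs have been assigned.

The first branching on each job has conditional entropy at least $h(1/m)$. The maximal inequality for martingales with bounded increments gives both of the following, with probability $1-o(1)$ over the walk:

- At all times, each machine's number of assigned jobs and their total length are within $n^{2/3}$ of a $1/m$ share.
- After $k$ jobs have been assigned, the product of the probabilities of their first branching outcomes is at most $e^{-kh(1/m)+n^{2/3}}$.

We show that such a walk meets no leaf. At any of its nodes, let $\bar p$ be the mean length of the unassigned jobs. By the bounded density and the Glivenko–Cantelli theorem, w.h.p. every set of at least $(1-c)n$ jobs has empirical variance bounded away from zero. We may therefore assign the remaining jobs by
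$$x_{ij}=1/m+\alpha_i+\beta_i(p_j-\bar p),$$
with $\alpha_i,\beta_i=O(n^{-1/3})$ chosen so that $p_i\cdot x_i=z_{\rm LP}$ and $\sum_jx_{ij}=\bar y_i$. These equations imply $\sum_i\alpha_i=\sum_i\beta_i=0$, so $x$ is a fractional assignment.

Each row has entropy at least $((1-c)h(1/m)-o(1))n$, and $(1-c)h(1/m)>\ln m/(m-1)$. Theorem 2(b) and (3), with $\varepsilon$ small, show that the node's bound is below $z^*$.

Thus the walk assigns $\lfloor cn\rfloor$ jobs with probability $1-o(1)$. Each node at which such a walk ends is reached with probability at most $e^{-(ch(1/m)-o(1))n}$. Letting $c$ approach $\vartheta_m/h(1/m)$ proves the theorem. ◀

## 6 Duality gap for unrelated machines

**Assumption A.** The columns $(p_{1j},\dots,p_{mj})$ are independent copies of a vector $P$. Its density vanishes outside a polytope $K\subset(0,\infty)^m$, is Lipschitz on $K$, and is positive in the interior of $K$. No facet of $K$ lies in a hyperplane through the origin.

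We call the distribution *symmetric* if it is invariant under permutations of the machines. Assumption A covers the continuous versions of all three instance classes in [1], with the machine offsets held fixed in the class *correlated machines*. The classes *uncorrelated* and *correlated jobs* are symmetric.

From now on, put
$$L:=\ln n,\qquad\Delta:=L^2/n,\qquad R:=L^3/n.$$

### 6.1 Jobs with small reduced cost

By LP duality, $z_{\rm LP}$ is the maximum of $\sum_j\min_i\lambda_ip_{ij}$ over the unit simplex. Let $\lambda$ be an extreme point of the set of maximizers. Let $\lambda^\circ$ maximize $\varphi(\mu):=\mathbb E\min_i\mu_iP_i$ over the same simplex. Both vectors are positive, since both objectives vanish on the boundary.

Let $f^\circ$ be the density of $(\lambda_i^\circ P_i)_i$. For a pair $e=\{i,i'\}$, define
$$g_e(w):=\int_{\{y_l>w,\ l\notin e\}}f^\circ(y)\big|_{y_i=y_{i'}=w}\prod_{l\notin e}dy_l,\qquad\rho_e:=\int g_e(w)\,dw.$$
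Thus $\rho_e$ measures how often these two machines nearly tie for a job. The *tie graph* has vertex set $\mathcal I$ and edge set $E:=\{e\mid\rho_e>0\}$.

▶ **Lemma 4.** *The maximizer $\lambda^\circ$ is unique, the tie graph is connected, and $\sqrt n\,\|\lambda-\lambda^\circ\|$ is bounded in probability.*

**Proof.** Let $\iota(P)$ minimize $\lambda_i^\circ P_i$. The partial derivatives of $\varphi$ at $\lambda^\circ$ are $\mathbb E[P_i1_{\{\iota(P)=i\}}]$. By optimality they all equal $\varphi(\lambda^\circ)>0$. Each region $\{\iota=i\}$ therefore meets $K$ in positive volume. A generic segment between two regions in the interior of $K$ crosses only walls where exactly two machines tie. These walls give edges of $E$, which proves connectivity.

The equal derivatives also give
$$\varphi(\lambda^\circ)-\varphi(\mu)=\mathbb E\big[\mu_{\iota(P)}P_{\iota(P)}-\min_i\mu_iP_i\big].$$
Let $t:=\|\mu-\lambda^\circ\|$ be small. By connectivity, one of the above walls has $\mu_i/\lambda_i^\circ-\mu_{i'}/\lambda_{i'}^\circ=\Omega(t)$. On a strip of probability $\Omega(t)$ beside that wall, the integrand is $\Omega(t)$. Hence $\varphi(\lambda^\circ)-\varphi(\mu)=\Omega(t^2)$. Concavity extends this estimate to the entire simplex, and uniqueness follows.

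The partial derivatives of the empirical objective $n^{-1}\sum_j\min_i\mu_ip_{ij}$ are, almost everywhere, integrals over $v>0$ of the empirical frequencies of
$$\{P_i>v,\ \mu_iP_i\le\mu_lP_l\ \ \forall l\}.$$
These sets form a Vapnik–Chervonenkis class, so their frequencies converge uniformly at rate $n^{-1/2}$ in probability [19, Ch. 19]. The empirical objective minus $\varphi$ thus has Lipschitz constant $O(n^{-1/2})$ in probability. Comparing its values at $\lambda$ and $\lambda^\circ$ proves the last assertion. ◀

Define $w_j:=\min_i\lambda_ip_{ij}$ and the reduced costs $r_{ij}:=\lambda_ip_{ij}-w_j$. Every fractional assignment and every $z$ satisfy
$$z-z_{\rm LP}=\sum_{i,j}r_{ij}x_{ij}+\sum_i\lambda_i(z-p_i\cdot x_i).\tag{4}$$
The *default machine* $i(j)$ is the first machine with $r_{ij}=0$. Let $x^\circ$ be the default schedule, and put
$$\tau_i:=\lambda_i(z_{\rm LP}-p_i\cdot x_i^\circ).$$
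Then $\tau$ lies in $\mathbb R_0^m$, the space of vectors with coordinate sum zero.

Let $r_j$ be the least reduced cost of $j$ on a non-default machine, attained at $i'(j)$. Put $B:=\{j\mid r_j=0\}$. The *core* consists of the jobs with $0<r_j\le R$. For a core job, put $e_j:=\{i(j),i'(j)\}$. Set $a_j:=w_j$ if $i(j)<i'(j)$, and $a_j:=-w_j$ otherwise. Let $J_e$ be the set of core jobs with $e_j=e$.

The *core data* consist of $\lambda$, the columns in $B$, the vector $\tau$, and the triples $(e_j,r_j,a_j)$ of the core jobs. We compare them with the following *reference model*:

- The vector $\lambda$ and at most $m-1$ columns forming $B$ are fixed.
- The vector $\tau$ is uniform on $\{\tau\in\mathbb R_0^m\mid\|\tau\|\le C_0\}$, where $C_0:=m\max_{y\in K}\|y\|$.
- Independently, for each $e\in E$ the pairs $(r_j,a_j)$ form a Poisson process on $[0,R]\times\mathbb R$ of intensity $ng_e(|a|)\,dr\,da$.

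▶ **Lemma 5.** *Suppose that a property of the core data holds w.h.p. in the reference model, uniformly over the columns in $B$ and over $\|\lambda-\lambda^\circ\|\le D/\sqrt n$, for each fixed $D$. Then it holds w.h.p. under Assumption A. Moreover, w.h.p. no core job has three machines of reduced cost at most $R$.*

**Proof.** Consider the bipartite graph of pairs $(i,j)$ with $r_{ij}=0$. It is connected. Otherwise we could scale the weights of one component up or down, rescaling the rest, while keeping the dual objective affine. This contradicts the choice of $\lambda$. The graph is almost surely acyclic, since a cycle gives a multiplicative relation among distinct processing times.

Its restriction $\Pi$ to $\mathcal I\cup B$ is therefore a tree, and $\sum_{j\in B}(\deg j-1)=m-1$. There are $O(n^{m-1})$ possible patterns $\Pi$. By complementary slackness, an optimal LP solution has all loads equal to $z_{\rm LP}$ and agrees with $x^\circ$ outside $B$. Thus $\|\tau\|\le C_0$.

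Now fix a pattern, without conditioning on its optimality. Its columns determine a vector $\lambda$, from which we define the other data as above, using $\sum_jw_j$ in place of $z_{\rm LP}$. The event $\|\lambda-\lambda^\circ\|\le D/\sqrt n$ confines $m-1$ ratios of processing times to intervals of length $O(n^{-1/2})$. These ratios have a bounded joint density, so the event has probability $O(n^{-(m-1)/2})$. Condition on columns in $B$ for which it occurs.

The other jobs remain independent. For a given default and second machine, the density of $(r_j,w_j)$ at $r\le R$ differs from $g_e$ by $O(n^{-1/2})$ in $L^1(dw)$. Indeed, the Lipschitz condition applies except within distance $O(n^{-1/2})$ of the boundary of $K$. By the condition on facets, that part of the tie hyperplane has measure $O(n^{-1/2})$. Poisson approximation shows that the core is within total variation distance $O(R\sqrt n+nR^2)=o(1)$ of the reference process. The expected number of jobs with three reduced costs at most $R$ is $O(nR^2)=o(1)$.

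Condition further on the core columns and on all default machines. Except with probability $e^{-\Omega(n)}$, each machine has $\Omega(n)$ non-core jobs outside $B$. Let $W_i$ be the sum of their $w_j$. The $W_i$ are independent, and their summands are independent with bounded densities. A sum of $k$ independent variables with densities at most $M$ has density at most $M\sqrt{2/k}$ [5]. So each $W_i$ has density $O(n^{-1/2})$.

Up to a fixed vector, $\tau=\lambda\sum_iW_i-W$. Given $W_m$, its first $m-1$ coordinates are an affine image of the other $W_i$, with determinant $\pm\lambda_m$. Hence $\tau$ has conditional density $O(n^{-(m-1)/2})$.

It follows that a fixed pattern occurs, with $\|\lambda-\lambda^\circ\|\le D/\sqrt n$ and a violation of either assertion, with probability $o(n^{-(m-1)})$. Sum over the patterns, and let $D\to\infty$ using Lemma 4. ◀

All probabilistic estimates below concern the core data, so we prove them in the reference model. There, given all $(e_j,r_j)$, the $a_j$ are independent, symmetric, and $C$-regular for a constant $C$.

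For a vector $\xi$ indexed by the core, with entries in $[0,1]$, let $x(\xi)$ be obtained from $x^\circ$ by moving a fraction $\xi_j$ of job $j$ to $i'(j)$. For $e=\{i,i'\}$ with $i<i'$, put $b_e:=\mathbf e_{i'}-\mathbf e_i$, where the $\mathbf e_i$ are unit vectors. Define
$$A\xi:=\sum_j\xi_ja_jb_{e_j},\qquad V\xi:=\sum_j\xi_jr_j\mathbf e_{i'(j)}.$$
The loads are then given by
$$\lambda_i\big(p_i\cdot x_i(\xi)-z_{\rm LP}\big)=(A\xi+V\xi-\tau)_i.\tag{5}$$

### 6.2 The cost of entropy

For $s\in\mathbb R_+^E$, put
$$c_e:=\frac3{2\pi^2\rho_e},\qquad Q(s):=\sum_{e\in E}c_es_e^2.$$
We write $s(F)$ and $r(S)$ for sums over sets of edges and jobs. Let $E(i)$ be the set of edges at machine $i$. The next lemma shows that entropy $s_eL$ on edge $e$ costs $c_es_e^2\Delta$ in reduced cost.

▶ **Lemma 6.** *(a) For fixed $e\in E$ and $\sigma>0$, w.h.p. at most $n^{\sigma+o(1)}$ sets $S\subseteq J_e$ satisfy $r(S)\le c_e\sigma^2\Delta$.*

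*(b) For fixed $s\in\mathbb R_+^E$ and $\varepsilon>0$, there are $\kappa>0$ and a core vector $q$ with entries in $\{0\}\cup[2\kappa,\frac12]$, depending only on the pairs $(e_j,r_j)$, such that the following holds w.h.p. Its support contains $\Theta(L)$ jobs of each edge, all with $r_j=O(L/n)$, and*
$$H(q_{J_e})\ge s_eL\quad(e\in E),\qquad r\cdot q\le(Q(s)+\varepsilon)\Delta,\qquad\|Aq\|\le L^{2/3}.$$

**Proof.** Put $\beta:=n/(2c_e\sigma L)$ and $q_j:=1/(1+e^{\beta r_j})$. The numbers $\beta r_j$, $j\in J_e$, form a Poisson process of rate $6\sigma L/\pi^2$ on an interval $[0,\beta R]$ with $\beta R\to\infty$. Moreover,
$$\int_0^\infty\ln(1+e^{-y})\,dy=\int_0^\infty\frac{y}{1+e^y}\,dy=\frac{\pi^2}{12}.$$
Thus both $\Lambda:=\sum_{J_e}\ln(1+e^{-\beta r_j})$ and $\beta\sum_{J_e}r_jq_j$ have mean $(\sigma/2+o(1))L$. Their variances are $O(L)$.

Since $\sum_{S\subseteq J_e}e^{-\beta r(S)}=e^\Lambda$ and $\beta c_e\sigma^2\Delta=\sigma L/2$, part (a) follows. We also obtain
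$$H(q_{J_e})=\Lambda+\beta\sum_{J_e}r_jq_j=(\sigma+o(1))L,\qquad\sum_{J_e}r_jq_j=(c_e\sigma^2+o(1))\Delta.$$
For (b), take $\sigma$ slightly larger than $s_e$, and replace $q_j$ by zero when $\beta r_j$ exceeds a large constant. This loses an arbitrarily small fraction of the entropy. Finally, $Aq$ has conditional mean zero and variance $O(L)$. ◀

For a grid size $\varepsilon'>0$, the *profile* of a core set $S$ is the vector $\sigma$ in which $\sigma_e$ is the least positive multiple of $\varepsilon'$ with $r(S\cap J_e)\le c_e\sigma_e^2\Delta$. Sets of cost $O(\Delta)$ have $O(1)$ possible profiles.

The next lemma bounds the entropy of the knapsack solutions that support a relaxed solution. It will give both a lower bound on $z_{\rm LR}$ and an upper bound on tree sizes.

▶ **Lemma 7.** *Fix $\gamma,\varepsilon>0$ and put $z:=z_{\rm LP}+\gamma\Delta$. The following holds w.h.p. Let $Z$ be any finitely valued random variable, and let $x^Z$ be fractional assignments with $x_i^Z\in\operatorname{conv}X_i(z)$ for all $i$. There are $s\in\mathbb R_+^E$ with $Q(s)\le\gamma$ and random roundings $Y_i$ of $x_i^Z$ such that*
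$$\mathbb H(Y_i)\le\big(s(E(i))-1+\varepsilon\big)L,\qquad i\in\mathcal I.$$
*Here the instance is fixed, and the entropy includes the randomness of $Z$.*

**Proof.** Define $s$ by
$$c_es_e^2\Delta=\mathbb E\sum_{j\in J_e}r_j\big(1-x^Z_{i(j)j}\big).$$
Then $Q(s)\le\gamma$ by (4).

Fix $i$. Given $Z$, draw $y\in X_i(z)$ with mean $x_i^Z$. By (4), the non-negative quantity
$$W(y):=\lambda_i(z-p_i\cdot y)+\sum_j\max\{r_{ij},r_j\}\,|y_j-x_{ij}^\circ|$$
has conditional mean at most $\gamma\Delta$. For a large constant $D$, let $Y_i$ have, given $Z$, the law of $y$ conditioned on $W(y)\le D\Delta$. This event has probability at least $1-\gamma/D$.

Since $D\Delta<R$, the vector $Y_i$ differs from $x_i^\circ$ only on $B$ and on a set $S\subseteq\bigcup_{e\in E(i)}J_e$. This set satisfies
$$r(S)\le D\Delta,\qquad|(A1_S)_i+v-\tau_i|\le R,\tag{6}$$
where $v$ is the change in weighted load caused by $B$.

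There are $O(1)$ choices on $B$. For each choice and each $S$, the second condition in (6) has probability $O(R)$ over $\tau$. By Lemma 6(a) and Markov's inequality, w.h.p. each profile $\sigma$ admits at most $n^{\sigma(E(i))-1+\varepsilon'}$ solutions of (6). This event does not depend on $Z$ or $x^Z$.

For the random profile of $Y_i$, Jensen's inequality gives $\mathbb E\sigma_e\le s_e/\sqrt{1-\gamma/D}+\varepsilon'$. Specifying first the profile and then the solution yields
$$\mathbb H(Y_i)\le O(1)+\big(\mathbb E\,\sigma(E(i))-1+\varepsilon'\big)L.$$
Take $D$ large and $\varepsilon'$ small. ◀

### 6.3 Constructing relaxed solutions and schedules

For a vector $q$ from Lemma 6(b), define
$$t:=\tau-Vq+(r\cdot q)\lambda\in\mathbb R_0^m,\qquad\operatorname{dist}(\xi):=\max\Big\{\frac{\|A(\xi-q)\|}L,\frac{\|V(\xi-q)\|}\Delta\Big\}.$$
Note that $\|t\|=O(1)$. By (5), every load in $x(\xi)$ equals
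$$z_{\rm LP}+r\cdot q+O\big(\|A\xi-t\|+\|V(\xi-q)\|\big).\tag{7}$$
A *partial rounding* of $q$ replaces some of its fractional entries by 0 or 1.

▶ **Lemma 8.** *Let $q$ be given by Lemma 6(b) for $s$ and $\varepsilon$. There is $\delta_0>0$ such that the following holds w.h.p. Let $\xi$ be any partial rounding of $q$ with $\operatorname{dist}(\xi)\le\delta_0$. Let $\mathcal O\subseteq\mathcal I$ be non-empty and contain both machines of every fractional job. Suppose that*

*(i) $|(A\xi-t)_i|\le1/n$ for $i\notin\mathcal O$;*

*(ii) the fractional jobs crossing each non-trivial cut of $\mathcal O$ have entropy at least $\varepsilon L$.*

*Then every node allowing $x(\xi)$ has LP bound at most $z_{\rm LP}+(Q(s)+2\varepsilon)\Delta$. The same holds for its Lagrangian bound if, in addition,*

*(iii) the fractional jobs at each machine of $\mathcal O$ have entropy at least $(1+\varepsilon)L$.*

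**Proof.** By (ii), the edges with at least $\varepsilon L/m^2$ fractional jobs contain a spanning tree of $\mathcal O$. On each tree edge $e$, add $\theta_e\operatorname{sign}(a_j)$ to all fractional entries. This changes $A\xi$ by $\theta_e\Theta(L)b_e$.

Since $\|A\xi-t\|\le(\delta_0+o(1))L$, we can choose $\theta_e=O(\delta_0)$ to eliminate the error at all but one machine of $\mathcal O$. The errors sum to zero, so (i) gives $\|A\xi'-t\|=O(1/n)$ for the new vector $\xi'$.

For small $\delta_0$, the fractional entries remain in $[\kappa,1-\kappa]$, all entropies change by $O(\delta_0L)$, and $\operatorname{dist}(\xi')=O(\delta_0)$. The assignments $x(\xi')$ and $x(\xi)$ have the same support. By (7), every load is at most $z_{\rm LP}+(Q(s)+3\varepsilon/2)\Delta$. This proves the first assertion.

For $i\in\mathcal O$, restrict row $i$ of $A+V$ to the $\Theta(L)$ jobs at $i$ in the support of $q$. Given the pairs $(e_j,r_j)$, its entries are independent and regular. Under (iii), Theorem 2(b) applies with $\eta\le1/n$. By (5), $x_i(\xi')$ is a convex combination of binary vectors whose loads exceed its own by $O(1/n)$. For $i\notin\mathcal O$, the row is already binary. ◀

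For a partition $\mathcal P$ of $\mathcal I$, let $E(\mathcal P)$ be the set of edges between different parts. Define the spanning tree polyhedron and the fractional edge cover polyhedron by
$$\begin{aligned}S_{\rm tree}&:=\{s\in\mathbb R_+^E\mid s(E(\mathcal P))\ge|\mathcal P|-1\ \text{ for all }\mathcal P\},\\ S_{\rm cov}&:=\{s\in\mathbb R_+^E\mid s(E(i))\ge1\ \text{ for all }i\}.\end{aligned}$$
Both are non-empty by Lemma 4, and $S_{\rm tree}\subseteq S_{\rm cov}$.

▶ **Lemma 9.** *For each $s\in S_{\rm tree}$, w.h.p. $z^*\le z_{\rm LP}+(Q(s)+o(1))\Delta$.*

**Proof.** Take $q$ from Lemma 6(b) for $s+\varepsilon\mathbf1$ and $\varepsilon$, and condition on the pairs $(e_j,r_j)$. Call a core job *spare* if $r_j\le L^{4/5}/n$. W.h.p. each edge has $\Theta(L^{4/5})$ spare jobs, and their total reduced cost is $o(\Delta)$.

Draw $\xi$ by rounding $q$ independently, with means $q_j$, except that spare entries are set to zero. Let $\mathcal T$ be the set of outcomes whose restriction to each $J_e$ has probability at most $n^{-s_e}$. Chebyshev's inequality gives $\Pr(\xi\in\mathcal T)=1-o(1)$.

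Put $d:=m-1$, and let $\xi'$ be an independent copy of $\xi$. Suppose that they differ on exactly the edges $F\subseteq E$. The coefficients of $b_e$, $e\in F$, in $A(\xi-\xi')$ are independent and have bounded densities. Condition on the coefficients outside a spanning forest of $F$. This shows that $\|A(\xi-\xi')\|=O(1/n)$ has probability $O(n^{-\operatorname{rank}F})$ over $a$.

The partition into components of $(\mathcal I,F)$ gives $s(E\setminus F)\ge d-\operatorname{rank}F$. Therefore
$$\Pr\big(\xi,\xi'\in\mathcal T,\ \|A(\xi-\xi')\|=O(1/n)\big)\le\sum_{F\subseteq E}O\big(n^{-s(E\setminus F)-\operatorname{rank}F}\big)=O(n^{-d}).\tag{8}$$
W.h.p. over $a$, the conditional probability in (8) is at most $Ln^{-d}$. Also, by Chebyshev's inequality, w.h.p. at least half of the probability mass consists of outcomes with
$$\xi\in\mathcal T,\qquad\|A\xi\|\le L^{2/3},\qquad\|V(\xi-q)\|=o(\Delta).$$

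Use the vectors $b_e$ of a spanning tree as a basis of $\mathbb R_0^m$. In these coordinates, let $G$ be the union of the grid cells of side $1/n$ that contain $A\xi$ for such an outcome. Cauchy–Schwarz and (8) give $|G|\ge1/(4L)$. Thus $G$ has measure $L^{-O(1)}$ in some unit cube.

The set $G$ does not depend on the values $a_j$ of the spare jobs, provided that their contribution to $V$, which is always $o(\Delta)$, is omitted from the test above. Apply Lemma 1 with $k=\lceil L^{2/3}\rceil$, using $2k$ spare jobs on each tree edge. Since $e^{-k^2}=o(n^{-d})$, the attainable vectors $A\xi$ approximate every point of a cube of side $\sqrt k$ to within $O(1/n)$. This cube is within distance $O(k)$ of the origin.

W.h.p. each tree edge has $\Omega(L^{4/5})$ unused spare jobs of each sign. A subset of them shifts the centre of the cube to within $O(1)$ of $t$. We obtain a binary $\xi$ with $\|A\xi-t\|=O(1/n)$ and $\|V(\xi-q)\|=o(\Delta)$. Apply (7) and let $\varepsilon\to0$. ◀

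### 6.4 The limiting gaps

▶ **Theorem 10.** *Fix $m\ge2$ and suppose that Assumption A holds. Then, in probability,*
$$\frac{z^*-z_{\rm LP}}{(\ln n)^2/n}\to\gamma^*:=\min_{s\in S_{\rm tree}}Q(s),\qquad\frac{z_{\rm LR}-z_{\rm LP}}{(\ln n)^2/n}\to\gamma_{\rm LR}:=\min_{s\in S_{\rm cov}}Q(s).$$

**Proof.** Lemma 9 gives the upper bound for $z^*$.

For the lower bound, fix $\gamma<\gamma^*$ and consider a schedule of makespan at most $z_{\rm LP}+\gamma\Delta$. By (4), it differs from $x^\circ$ only on $B$ and by moving a core set $S$ with $r(S)\le\gamma\Delta$. Moreover,
$$\|A1_S+v-\tau\|\le R,\tag{9}$$
where $v\in\mathbb R_0^m$ or $\mathbb R^m$ is one of the $O(1)$ weighted load changes caused by $B$. For a small grid size $\varepsilon'$, the profile of $S$ satisfies $Q((1+\varepsilon')\sigma)<\gamma^*$. Hence some partition has
$$\sigma(E(\mathcal P))<(|\mathcal P|-1)/(1+\varepsilon').$$

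Sum the coordinates in (9) over each part. The core jobs inside parts cancel. By Lemma 6(a), at most $n^{\sigma(E(\mathcal P))+o(1)}$ possible sums remain. The corresponding projection of $\tau$ has a bounded density in dimension $|\mathcal P|-1$. Thus the probability of a match is at most
$$n^{\sigma(E(\mathcal P))+o(1)}R^{|\mathcal P|-1}=o(1).$$
A union bound over the profiles proves the first limit.

If $z_{\rm LR}\le z_{\rm LP}+\gamma\Delta$, apply Lemma 7 with constant $Z$. Entropy is non-negative, so $s(E(i))\ge1-\varepsilon$ for all $i$. It follows that $\gamma\ge(1-\varepsilon)^2\gamma_{\rm LR}$.

Conversely, let $s$ minimize $Q$ over $S_{\rm cov}$. Apply Lemma 8 for $s+\varepsilon\mathbf1$, with $\xi=q$ and $\mathcal O=\mathcal I$. Condition (ii) follows from connectivity, and (iii) from $s\in S_{\rm cov}$. Letting $\varepsilon\to0$ proves the second limit. ◀

▶ **Corollary 11.** *Under Assumption A, the fraction $(z_{\rm LR}-z_{\rm LP})/(z^*-z_{\rm LP})$ tends to one in probability if and only if the tie graph is a star. For a symmetric distribution, it tends to $m^2/(4(m-1)^2)$.*

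**Proof.** For a star, both polyhedra equal $\{s\ge\mathbf1\}$. Conversely, suppose that $\gamma_{\rm LR}=\gamma^*$. The unique minimizer $s$ over $S_{\rm cov}$ then belongs to $S_{\rm tree}$, so $s(E)\ge m-1$.

The optimality conditions give multipliers $y_i\ge0$ with $2c_es_e=y_i+y_{i'}$ for $e=\{i,i'\}$, and $s(E(i))=1$ on $U:=\{i\mid y_i>0\}$. If $U=\mathcal I$, then $s(E)=m/2$, which forces $m=2$. Otherwise, $s(E)$ equals $|U|$ minus the weight of the edges inside $U$. All such edges have positive weight. Hence $|U|=m-1$ and $U$ contains no edge, so the graph is a star.

In the symmetric case, Lemma 4 shows that the graph is complete and all $c_e$ are equal. By convexity, both minimizers are constant. For $S_{\rm cov}$ the constant is $1/(m-1)$. For $S_{\rm tree}$ it is $2/m$: the inequality $s(E)\ge m-1$ requires this value, and the average of all spanning trees attains it. The ratio of their squares is the stated fraction. ◀

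▶ Remark 12. For independent processing times uniform on $[a,b]$, with $a>0$, we have $\rho_e=m/((m-1)(b-a))$. Consequently,
$$\gamma^*=\frac{3(b-a)(m-1)^2}{\pi^2m^2},\qquad\gamma_{\rm LR}=\frac{3(b-a)}{4\pi^2}.$$
Theorem 10 also holds, after division by $M$, for the integer data $\lceil Mp_{ij}\rceil$ with $M\ge n^2$. Rounding changes each scaled optimal value by at most $n/M=o(\Delta)$. The theorem does not cover a fixed integer range, such as the one in the experiments of [1].

## 7 Size of the branch–and–bound trees

In this section, *reduced cost fixing* is applied at the root: machine $i$ is removed from $\mathcal I_j$ whenever $r_{ij}>z^*-z_{\rm LP}$. By (4), this preserves all optimal schedules. The rule *random order* draws one uniform permutation of the jobs and always branches on the first job that has several available machines.

▶ **Theorem 13.** *Fix $m\ge2$ and a symmetric distribution satisfying Assumption A. With reduced cost fixing at the root, the following statements hold w.h.p.*

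*(a) Every Lagrangian tree has at most $n^{m/2-1+o(1)}$ nodes. Every LP tree has at most $n^{m-1+o(1)}$ nodes.*

*(b) Under random order, the sizes are $n^{m/2-1+o(1)}$ and $n^{m-1+o(1)}$, respectively.*

*(c) Every Lagrangian tree has at least $n^{\theta_m-o(1)}$ nodes, where*
$$\theta_m:=\max\Big\{1-\frac2m,\ \frac{(m-2)^2}{16m}\Big\}.$$

**Proof.** (a) After fixing, only jobs in $B$ or in the core have several available machines, and a core job has at most two. Every tree therefore has depth $O(L^3)$. It suffices to bound the set $\mathcal N$ of internal nodes with no internal child, which we may assume is non-empty.

Fix $\gamma>\gamma^*$. By Cauchy–Schwarz,
$$Q(s)\le\gamma\quad\Longrightarrow\quad s(E)\le(m-1)\sqrt{\gamma/\gamma^*}.\tag{10}$$

In an LP tree, associate with each node of $\mathcal N$ the set $S$ of core jobs whose default machine has been removed. By (4), $r(S)\le\gamma\Delta$. The set $S$ and the available machines for $B$ determine the node within $\mathcal N$. Lemma 6(a) and (10), with a fine grid and $\gamma\downarrow\gamma^*$, give $|\mathcal N|\le n^{m-1+o(1)}$.

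In a Lagrangian tree, let $Z$ be uniform on $\mathcal N$, and let $x^Z$ attain its bound. Apply Lemma 7. For a proper ancestor $\nu$ of a node in $\mathcal N$, let $\pi_\nu$ be the probability that the path to $Z$ passes $\nu$. Let $h_\nu$ be the conditional entropy of the direction taken there. The chain rule gives
$$\ln|\mathcal N|=\sum_\nu\pi_\nu h_\nu.$$

Suppose that $\nu$ branches on a core job $j$ and that $i\in e_j$. Given that the path passes $\nu$, the entry $Y_{ij}$ determines the direction. The chain rule for mutual information therefore yields
$$\mathbb H(Y_i)\ge I(Y_i;Z)\ge\sum_{\nu\text{ branches on a core job at }i}\pi_\nu h_\nu.$$
When we sum over $i$, every core branching is counted twice. Each path has at most $m^2$ branchings on $B$. Hence
$$2\ln|\mathcal N|-O(1)\le\sum_i\mathbb H(Y_i)\le\big(2s(E)-m+m\varepsilon\big)L.$$
Apply (10), and let $\gamma\downarrow\gamma^*$ and $\varepsilon\to0$.

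For (b) and (c), take $s_e=\sigma$ on every edge, with $\sigma<2/m$ sufficiently close to $2/m$. Then take $\varepsilon$ small enough that $Q(s)+3\varepsilon<\gamma^*$ and that the strict entropy inequalities below hold with margin $\varepsilon$. Let $q$ be given by Lemma 6(b). Its support survives reduced cost fixing, since $L/n=o(\Delta)$. By Theorem 10, every node to which Lemma 8 applies is internal.

(b) Generate the order by independent uniform marks in $[0,1]$. Fix $\phi\in(0,1)$, and let $F$ be the set of jobs with mark at most $\phi$. W.h.p., on every edge $F$ carries a fraction $\phi+o(1)$ of the entropy of $q$.

Round $q$ independently on $F$. With probability $1-o(1)$, the outcome has $\operatorname{dist}(\xi)=o(1)$ and probability at most $n^{-\phi s(E)+o(1)}$. There are thus at least $n^{\phi s(E)-o(1)}$ such outcomes.

Lemma 8, with $\mathcal O=\mathcal I$, applies to each of them for the LP bound. It also applies for the Lagrangian bound if $(1-\phi)(m-1)\sigma>1$. In either case, we can follow $x(\xi)$ without meeting a leaf until all jobs of $F$ are assigned. Different outcomes give different nodes.

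Let $\sigma\to2/m$, so that $s(E)\to m-1$. For the LP bound, let $\phi\to1$. For the Lagrangian bound and $m\ge3$, let $\phi\to(m-2)/(2(m-1))$ from below. This gives the stated exponents. For $m=2$, the Lagrangian lower bound is trivial.

(c) Assume $m\ge3$, put $\mu:=1-2/m$, and fix $0<\theta<\mu^2m/16$. Given a tree, we construct a random walk together with a partial rounding $\xi$, starting from $\xi=q$.

If the current branching separates the two machines of a fractional job $j$, set $\xi_j$ to one with probability $q_j$, and to zero otherwise. We call this a *toss*. It *earns* $h(q_j)$, and this amount is credited to both machines of $j$. In every case, move to the child allowing $x(\xi)$. Stop when the total earned reaches $\theta L$.

Initially all machines are *open*. As soon as the credit of machine $i$ reaches $\mu L/2$, *close* it: round all its remaining fractional jobs so that $|(A\xi-t)_i|\le1/n$. If two machines reach the threshold together, close them one after the other. We verify that these roundings exist and that the walk meets no leaf.

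*Remaining entropy.* Total credit is at most $2(\theta L+1)$. The number $k$ of closed machines thus satisfies $k\le4\theta/\mu+o(1)$, which is below $\mu m/4$ by a fixed margin. An open machine retains entropy at least
$$\big((m-1-k)\sigma-\mu/2\big)L-1.$$
For $\sigma=2/m$, the coefficient is $1+\mu/2-2k/m>1$. So the open machines satisfy condition (iii) of Lemma 8.

At least $3m/4$ machines are open. In any cut of them, a machine on the smaller side has at least $3m/8$ edges to the other side. These edges retain entropy at least $(3m\sigma/8-\mu/2)L-1\ge\varepsilon L$. This gives condition (ii).

*Control of the distance.* There are $O(L)$ tosses. By the martingale maximal inequality, with probability $1-o(1)$ their cumulative contribution to $\operatorname{dist}$ stays $O(L^{-1/3})$. Likewise, the negative logarithm of the probability of the toss sequence stays within $L^{2/3}$ of the total earned. Abandon the walk if either estimate fails.

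To close machine $i$, apply Theorem 2(a) to row $i$ of $A$, restricted to the jobs at $i$ in the support of $q$. Use the target $t_i$. As test vectors use the $2m$ rows of $A$ and $(n/L)V$, scaled by a constant. The entropy bound gives $\eta\le1/n$.

For each $\delta>0$, the theorem supplies a closing that increases $\operatorname{dist}$ by at most $\delta$, provided that the current distance is below a positive constant depending on $\delta$. Choose tolerances $\delta_1\le\dots\le\delta_m=\delta_0/(2m)$ in reverse order, each sufficiently small relative to the next. Use $\delta_k$ for the $k$-th closing, and select its rounding by a fixed deterministic rule. Then every closing is possible, condition (i) is preserved, and $\operatorname{dist}(\xi)\le\delta_0$ throughout.

*Counting nodes.* By Lemma 8, every visited node is internal. With probability $1-o(1)$, the walk therefore earns $\theta L$, and its toss sequence has probability at most $n^{-\theta+o(1)}$. Different toss sequences end at different nodes. The tree has at least $n^{\theta-o(1)}$ nodes. The required properties of the instance do not depend on the tree, so this holds for all trees simultaneously.

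Finally, for $\theta<\mu$, use the same walk without closings. Every cut of the complete graph has at least $m-1$ edges and retains entropy at least $((m-1)\sigma-\theta)L-1\ge(1+\varepsilon)L$. Lemma 8 applies with $\mathcal O=\mathcal I$, and the same count gives $n^{\theta-o(1)}$ nodes. ◀

▶ Remark 14. The variable fixing of [1, Lemma 1] discards an assignment when forcing it raises the Lagrangian bound to the incumbent value. This is a branching with one child that is a leaf. The depth is $O(L^3)$ in Theorem 13, and a path contains at most $mn$ such fixings in Theorem 3. Both lower bounds therefore persist if these fixings are free of charge. Dominance rules and cutting planes are outside our model.

## 8 Conclusion

Under Assumption A and for fixed $m$, we have determined the leading term of the Lagrangian duality gap at the scale $(\ln n)^2/n$. Schedules must satisfy every partition inequality on the entropies of the movable jobs. The relaxation enforces only the inequalities for single machines. The two systems coincide for $m=2$, in agreement with the theorem of [1].

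For symmetric distributions, the Lagrangian bound reduces the largest tree exponent from $m-1$ to $m/2-1$, but no branching rule makes the exponent sublinear in $m$. For identical machines with continuous processing times, a third machine already forces exponential trees.

Three questions remain. First, the exponent of the best branching rule is determined only up to a constant factor; for three unrelated machines it lies between $1/3$ and $1/2$. Second, our proofs keep $m$ fixed and give no useful error estimate for small $n$. Third, for integer processing times of range $M$, Theorem 10 suggests that a duality gap first appears near $M=n/(\ln n)^2$. Proving this would connect the present results with the zero root gaps observed in [1].

## References

1. E. Åblad, A.-B. Strömberg, and D. Spensieri. Exact makespan minimization of unrelated parallel machines. *Open J. Math. Optim.*, 2, article no. 2, 2021.
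2. M. Alekhnovich and A. A. Razborov. Lower bounds for polynomial calculus: non-binomial case. In *Proc. FOCS*, 2001.
3. H. Bauke, S. Mertens, and A. Engel. Phase transition in multiprocessor scheduling. *Phys. Rev. Lett.*, 90:158701, 2003.
4. O. Beyersdorff, N. Galesi, and M. Lauria. A characterization of tree-like resolution size. *Inf. Process. Lett.*, 113:666–671, 2013.
5. S. G. Bobkov and G. P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 199:100–106, 2014.
6. S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. In *Proc. SODA*, 2023. arXiv:2203.11863.
7. F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Comb. Theory Ser. A*, 43:23–37, 1986.
8. V. Chvátal. Hard knapsack problems. *Oper. Res.*, 28:1402–1411, 1980.
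9. S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. In *Proc. SODA*, 2021. arXiv:2007.15192.
10. S. S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383, 2026.
11. M. Dyer and A. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.*, 14:162–176, 1989.
12. M. Dyer and A. Frieze. Probabilistic analysis of the generalised assignment problem. *Math. Program.*, 55:169–181, 1992.
13. K. I. Encz, M. Mastrolilli, and E. Vercesi. Branch-and-bound algorithms as polynomial-time approximation schemes. In *Proc. ICALP*, 2025. arXiv:2504.15885.
14. A. V. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. In *Proc. STOC*, 1984.
15. A. Kurpisz, M. Mastrolilli, C. Mathieu, T. Mömke, V. Verdugo, and A. Wiese. Semidefinite and linear programming integrality gaps for scheduling identical machines. *Math. Program.*, 172:231–248, 2018.
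16. G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, volume 1. Birkhäuser, 1982.
17. G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms*, 12:51–62, 1998.
18. S. Martello, F. Soumis, and P. Toth. Exact and approximation algorithms for makespan minimization on unrelated parallel machines. *Discrete Appl. Math.*, 75:169–188, 1997.
19. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
20. J. Verschae and A. Wiese. On the configuration-LP for scheduling on unrelated machines. *J. Sched.*, 17:371–383, 2014.
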